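# Sharp Limits of Mixture Posteriors in Predictive Approximate Bayesian Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive approximate Bayesian computation (P-ABC) fits a posterior by solving a saddle point problem, and its guarantees compare the output with the best member of a chosen class. We determine how good that member can be for mixtures of $m$ fixed components with observation-dependent weights. The loss is posterior matching over all test functions bounded by one.

Among simulators whose root mean square information gain is at most a fixed $I$, the worst-case loss of the best mixture, with unrestricted components and weights, is $(1+o(1))I^2/\log^2m$. The upper bound needs no assumption on dimension or smoothness. For a weakly informative Gaussian simulator in high dimension, we find the exact asymptotic loss as a function of $m$, and show that the softmax-gated Gaussian family of P-ABC attains it. The same arguments show that approximating every matrix with entries in $[0,1]$ to normalized cut error $\delta$ takes nonnegative rank $\exp(\Theta(1/\delta))$.

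## 1 Introduction

In approximate Bayesian computation (ABC), one can simulate pairs $(\theta,y)$ from a prior $\pi$ and a model, but cannot evaluate the likelihood. Yang, Dai, Kiyavash and He [2018] proposed to learn the posterior for all observations at once, by matching either joint distributions or posterior expectations. They gave a statistical error bound of order $N^{-1/2}\log N$ for $N$ simulations, and an optimization error bound for convex-concave problems.

Their explicit parametric representation of the posterior has the form

$$q(\cdot\mid y)=\sum_{j=1}^m c_j(y)\,\mu_j. \tag{1}$$

The components $\mu_j$ are Gaussians that do not depend on $y$, and the weights, or *gates*, $c_j$ are softmax functions. Neither bound addresses the approximation error of (1), which no amount of simulation or optimization removes. Two lines of work bear on this error.

**Approximation in strong metrics.** Mixtures of experts approximate smooth conditional densities at rates that deteriorate with the dimension [Jiang and Tanner, 1999, Norets, 2010]. A representation (1) also makes $\theta$ and $y$ conditionally independent given a label with $m$ values. For many independent copies of a pair, the growth rate of $\log m$ needed to reproduce the joint law is the common information of Wyner [1975]; see Braun et al. [2013] and Yu and Tan [2022]. Common information can be arbitrarily larger than mutual information.

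**Approximation in weak metrics.** Posterior matching uses only tests of the form $h(\theta)v(y)$, so it is close to the cut norm. Frieze and Kannan [1999] approximate a bounded matrix to cut error $\delta$ by a *signed* sum of $O(\delta^{-2})$ rectangles. Their nonnegative approximant uses a partition with $\exp(O(\delta^{-2}))$ parts, which is optimal for partitions [Conlon and Fox, 2012].

The result closest to our upper bound is the sparse approximation theorem of Lee [2017, Theorem 2.1], which builds on Lee, Raghavendra and Steurer [2015]. For a density of bounded relative entropy, it gives a nonnegative combination of Riesz products of degree $O(1/\delta)$ in $O(\delta^{-2})$ tests. With product tests, counting these terms gives $\exp(O(\delta^{-1}\log\delta^{-1}))$ components. We know of no earlier matching bounds or sharp constant for this problem.

We ask how small the posterior matching loss of (1) can be made, and give three answers.

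- We find the worst-case loss under an information constraint, including the leading constant. It is $(1+o(1))\min\{1,I/\log m\}^2$ (Theorem 1).
- We find the asymptotic loss for a high-dimensional Gaussian simulator with weak signal (Theorem 2). When the observation carries half a nat about a $d$-dimensional parameter, mixtures with $e^{o(\sqrt d)}$ components are asymptotically no better than ignoring the observation.
- We show that the order $1/\log^2m$ persists when the posterior is at most twice the prior, although signed representations then achieve $O(1/m)$ (Theorem 3). This gives a nonnegative weak regularity lemma with an exponent of optimal order (Corollary 1).

## 2 Posterior Matching with Mixtures

### 2.1 The Objective

A *simulator* is a law $P$ of $(\theta,y)$ on a product of standard Borel spaces. Its marginals are $\pi$ and $p$, and its posterior is $p(\cdot\mid y)$. Logarithms are natural. Define

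$$K(y)=\mathrm{KL}(p(\cdot\mid y)\,\|\,\pi),\qquad I_1(P)=\mathbb E K(y),\qquad I_2(P)=(\mathbb E K(y)^2)^{1/2}.$$

Thus $I_1$ is the mutual information, and $I_2\ge I_1$ is the root mean square information gain.

We use the posterior matching objective of Yang et al. [2018, Eq. (5)], and take its test class to be all measurable functions bounded by one:

$$L(q)=\sup_{|h|\le1}\mathbb E_y\Big[\big(\mathbb E_{p(\cdot\mid y)}h-\mathbb E_{q(\cdot\mid y)}h\big)^2\Big]. \tag{2}$$

We write $L(\pi)$ for the loss of returning the prior for every $y$. It equals $\sup_h\mathrm{Var}(\mathbb E[h\mid y])$, so it is at most one.

Let $Q_q(d\theta,dy)=q(d\theta\mid y)p(dy)$. For a signed measure $S$, let $S[f]=\int f\,dS$, let $\|S\|_1$ be the total mass of $|S|$, and define the cut norm

$$\|S\|_\square=\sup_{|h|\le1,\ |v|\le1}S[h(\theta)v(y)].$$

The next identity is the saddle point form of Yang et al. [2018, Eq. (6)], with the range of $v$ made explicit.

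**Proposition 1.** For all probability kernels $q,q'$,

$$L(q)=\sup_{|h|\le1,\ |v|\le4}\Big\{(P-Q_q)[hv]-\tfrac14\mathbb E v^2\Big\}. \tag{3}$$

Moreover,

$$|L(q)-L(q')|\le4\|Q_q-Q_{q'}\|_\square,\qquad \|P-Q_q\|_\square^2\le L(q)\le2\,\mathrm{KL}(P\|Q_q). \tag{4}$$

*Proof.* **Step 1.** Let $D_h(y)\in[-2,2]$ be the difference inside (2). The maximum of $vD_h-v^2/4$ is $D_h^2$, attained at $v=2D_h$. This gives (3), which implies the first inequality in (4).

**Step 2.** The second inequality follows from $\|P-Q_q\|_\square=\sup_h\mathbb E|D_h|$. The third is Pinsker's inequality, applied for each $y$. $\square$

### 2.2 Representations of the Posterior

**Mixtures.** The class $\mathcal M_m$ contains all kernels (1) with probability measures $\mu_j$ and nonnegative gates that sum to one.

**Gaussian mixtures.** The subclass $\mathcal G_m$ has Gaussian components with a common covariance, and gates that are the softmax of affine functions of $y$. It is the family of Yang et al. [2018, Eqs. (7)–(8)], with every choice of means and covariance allowed.

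**Hard gates.** The subclass $\mathcal S_m$ of $\mathcal M_m$ has gates with values in $\{0,1\}$. These posteriors depend on $y$ through a summary statistic with $m$ values.

**Signed representations.** The class $\mathcal R_m\supset\mathcal M_m$ allows finite signed measures $\mu_j$ and arbitrary $c_j\in L^2(p)$. Its loss is again given by (2).

### 2.3 Discussion

**Relationship with the P-ABC guarantees.** With $m$ fixed components, the iterates of P-ABC and their averages lie in $\mathcal M_m$. Our lower bounds therefore hold for every sample size and number of iterations, even if the components are chosen with knowledge of $P$. By (4), they also give lower bounds for joint distribution matching in KL divergence.

**Scope.** The lower bounds do not cover reparametrized samplers $\theta=f(y,\xi)$, components that move with $y$, or smaller test classes. The upper bounds assert that a good mixture exists, and do not provide a way to learn it from simulations.

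## 3 Construction and Theory

### 3.1 The Construction

We first approximate $P$ by a possibly infinite mixture of product laws,

$$Q=\int\mu_g\otimes\nu_g\,\lambda(dg), \tag{5}$$

whose second marginal is $p$. The factors have jointly measurable densities $\alpha_g=d\mu_g/d\pi$ and $\beta_g=d\nu_g/dp$. Call (5) *$(M,\eta)$-flat* if, for $G\sim\lambda$ and $(\theta,y)\sim\mu_G\otimes\nu_G$,

$$\Pr\big(\alpha_G(\theta)>M\ \text{ or }\ \beta_G(y)>M\big)\le\eta.$$

We then keep $m$ components at random, as in soft covering [Wyner, 1975, Han and Verdú, 1993].

---
**Algorithm 1** Sampling a finite mixture

**Input:** a representation (5) and an integer $m$.

1. Draw $g_1,\dots,g_m$ independently from $\lambda$.
2. Set $c_j(y)=\beta_{g_j}(y)/\sum_i\beta_{g_i}(y)$, with equal gates where the denominator vanishes.

**Output:** $q(\cdot\mid y)=\sum_jc_j(y)\mu_{g_j}$.

---

**Lemma 1.** If (5) is $(M,\eta)$-flat, the output of Algorithm 1 satisfies

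$$\mathbb E\|Q_q-Q\|_\square\le4\eta+16\sqrt{M/m}.$$

A product component can have density $M^2$, yet slightly more than $M$ components suffice in cut norm.

By the minimax theorem, it is enough to find a flat mixture against each mixed strategy of the maximizing player in (3). Such a strategy tests an inner product $\langle a(\theta),b(y)\rangle$. The next lemma supplies the response and is the main step of the proof.

**Lemma 2.** Let $P$ be a simulator on finite spaces, and let $a(\theta),b(y)$ lie in the unit ball of $\mathbb R^k$. For each $t>0$ there is a mixture (5) with marginals $\pi$ and $p$ such that

$$(P-Q)[\langle a,b\rangle]\le I_1(P)/t.$$

For every $u>0$, this mixture is $(e^R,2e^{-u})$-flat with $R=t+3u+4\sqrt{2tu}$.

Here $Q$ is an entropic optimal transport coupling, and $G$ is a Gaussian observation of $a+b$. The Gaussian factorization of $e^{t\langle a,b\rangle}$ also underlies positive random features [Scetbon and Cuturi, 2020, Choromanski et al., 2021]. Decorrelation by Gaussian observations appears in Eldan [2020] and El Alaoui and Montanari [2022]. The new ingredient is the flatness estimate. It holds for arbitrary marginals and every $k$, and the coefficient of $t$ is exactly one. Both lemmas are proved in Appendix A.

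### 3.2 The Worst-Case Approximation Error

**Theorem 1.**

(a) Let $0<\varepsilon<1$ and $u=\log(1/\varepsilon)$. Suppose that

$$t:=\log m-7u-4\sqrt{2u\log m}>0.$$

Then every simulator satisfies

$$\inf_{q\in\mathcal M_m}L(q)\le\frac{I_2(P)^2}{t^2}+180\varepsilon,\qquad \inf_{q\in\mathcal M_m}\|P-Q_q\|_\square\le\frac{I_1(P)}t+44\varepsilon. \tag{6}$$

(b) Fix $I_0>0$. As $m\to\infty$, uniformly over $I\ge I_0$,

$$\sup_{P:\,I_2(P)\le I}\ \inf_{q\in\mathcal M_m}L(q)=\left(1+O\Big(\sqrt{\tfrac{\log\log m}{\log m}}\Big)\right)\min\Big\{1,\frac I{\log m}\Big\}^2.$$

The same formula holds with $\mathcal R_m$ in place of $\mathcal M_m$.

The proof is in Appendix B. For fixed $I$, guaranteeing loss $\delta^2$ therefore takes $\log m=(1+o(1))I/\delta$ as $\delta\to0$. If $m$ is polynomial in the number $N$ of simulations, the worst-case loss is at least of order $1/\log^2N$, however small the statistical error.

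## 4 Examples

The extremal simulator in Theorem 1 occasionally reveals the parameter exactly. The next two models show that mixtures also converge slowly on much more regular simulators.

### 4.1 Model I: A Gaussian Simulator

Let $\theta$ and $\xi$ be independent standard Gaussian vectors in $\mathbb R^d$, and let

$$y=\rho\,\theta+\sqrt{1-\rho^2}\,\xi.$$

The posterior is $\mathcal N(\rho y,(1-\rho^2)\mathrm{Id})$. Put $\gamma=\mathbb E|\xi_1|$, so that $\gamma^2\approx0.637$.

**Theorem 2.** Suppose that $d\to\infty$, $\rho\to0$, $\rho d/\log d\to\infty$, and $\log m/(\rho d)\to c\in[0,\infty)$. Then $L(\pi)=(1+o(1))\gamma^2\rho^2$, and

$$\lim\frac{\inf_{q\in\mathcal M_m}L(q)}{L(\pi)}=\lim\frac{\inf_{q\in\mathcal G_m}L(q)}{L(\pi)}=\max\{1-2c,\,0\}^2.$$

The proof is in Appendix C. On this model, richer gates and richer fixed components give no first-order improvement over the family of Yang et al.

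For example, take $\rho=d^{-1/2}$, so that the mutual information tends to $1/2$. Any fixed relative improvement over the prior requires $e^{\Omega(\sqrt d)}$ components, and the relative loss first vanishes at $\log m\sim\sqrt d/2$.

The threshold $\rho d/2$ is asymptotically half of Wyner's common information, which here equals $\frac d2\log\frac{1+\rho}{1-\rho}$ [Xu et al., 2016].

### 4.2 Model II: A Bounded Simulator

Let $\mathcal B$ be the class of simulators with $dP/d(\pi\otimes p)\le2$. It contains the *majority simulator*: for odd $n$, draw $\theta$ uniformly from $\{-1,1\}^n$, and then draw $y$ uniformly from the half of the cube on which $\langle\theta,y\rangle>0$.

**Theorem 3.** For every $m\ge2$,

$$\sup_{P\in\mathcal B}\inf_{\mathcal R_m}L\le\frac2{m+1},\qquad \sup_{P\in\mathcal B}\inf_{\mathcal M_m}L\ge\frac1{(72\log m)^2},\qquad \sup_{P\in\mathcal B}\inf_{\mathcal S_m}L\ge\frac1{56\log m}.$$

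In the middle case, some majority simulator satisfies the stronger bound $\|P-Q_q\|_\square\ge1/(72\log m)$ for all $q\in\mathcal M_m$.

Since $I_2\le\log2$ on $\mathcal B$, Theorem 1 shows that the middle bound has the right order. On this class, positivity costs exponentially many components. Soft gates also improve on hard gates at least quadratically in the worst-case loss.

For matrices, the result reads as follows. Let $m(\delta)$ be the least $m$ such that every $A\in[0,1]^{k\times l}$, of any size, admits a sum $B$ of at most $m$ nonnegative rank-one matrices with

$$\Big|\sum_{i\in S,\,j\in T}(A_{ij}-B_{ij})\Big|\le\delta kl\qquad\text{for all }S,T.$$

**Corollary 1** (Nonnegative weak regularity). As $\delta\to0$,

$$\frac1{1152\,\delta}\le\log m(\delta)\le\frac{1+o(1)}{e\,\delta}.$$

Nonnegative decompositions thus lie strictly between signed decompositions, which use $O(\delta^{-2})$ terms, and partitions, which need $\exp(\Theta(\delta^{-2}))$ parts. Theorem 3 and Corollary 1 are proved in Appendix D.

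## 5 Conclusion

We determined the worst-case approximation error of fixed-component mixtures under posterior matching with all bounded tests. Finite root mean square information gain suffices for a dimension-free guarantee, and the best such guarantee is asymptotically $(I/\log m)^2$. The Gaussian family of P-ABC is asymptotically optimal among these mixtures on a weak-signal Gaussian model, yet it can need exponentially many components in $\sqrt d$ to use half a nat of information. In that model, one Gaussian whose mean moves with $y$ is exact. The sharp constant on the bounded class $\mathcal B$ remains open.

# Appendix

## A Technical Lemmas

### A.1 Two Elementary Facts

**Conditioning.** If $\mathbb Ee^X\le1$ and $\Pr(A)\ge e^{-u}$, then Jensen's inequality gives

$$\mathbb E[X\mid A]\le\log\mathbb E[e^X\mid A]\le u. \tag{7}$$

**Normalization.** Let $B=\sum_{j=1}^m\mu_j\otimes(\beta_jp)$, where the $\mu_j$ are probability measures and $\beta_j\ge0$ is integrable. Let $q\in\mathcal M_m$ have these components and the gates $\beta_j/\sum_i\beta_i$, chosen arbitrarily where the denominator vanishes. For every law $Q$ with second marginal $p$,

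$$\|Q_q-Q\|_\square\le2\|B-Q\|_\square. \tag{8}$$

Indeed, $\|Q_q-B\|_1=\mathbb E|1-\sum_j\beta_j(y)|$, and the choice $h\equiv1$ shows that this is at most $\|B-Q\|_\square$.

### A.2 Proof of Lemma 1

Restrict $\mu_g$ to $\{\alpha_g\le M\}$ and $\nu_g$ to $\{\beta_g\le M\}$, and call the resulting subprobability measures $\mu'_g$ and $\nu'_g$. Set

$$B=\frac1m\sum_j\mu_{g_j}\otimes\nu_{g_j},\qquad B'=\frac1m\sum_j\mu'_{g_j}\otimes\nu'_{g_j},\qquad Q'=\mathbb EB'.$$

Flatness gives $\mathbb E\|B-B'\|_1\le\eta$ and $\|Q-Q'\|_1\le\eta$.

The suprema below can be restricted to countable families, since $L^1(\pi)$ and $L^1(p)$ are separable. With independent uniform signs $\sigma_j$, symmetrization gives

$$\mathbb E\|B'-Q'\|_\square\le\frac2m\,\mathbb E\sup_{|h|,|v|\le1}\sum_j\sigma_j\,\mu'_{g_j}[h]\,\nu'_{g_j}[v].$$

The contraction principle [Ledoux and Talagrand, 1991, Chapter 4] states that, for a bounded set $T\subset\mathbb R^m$ and a 1-Lipschitz $\varphi$,

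$$\mathbb E\sup_{s\in T}\sum_j\sigma_j\varphi(s_j)\le\mathbb E\sup_{s\in T}\sum_j\sigma_js_j.$$

Write $xz=(x+z)^2/4-(x-z)^2/4$, and note that $\pm s^2/4$ is 1-Lipschitz on $[-2,2]$. Applying contraction to each of the two terms yields

$$\mathbb E\|B'-Q'\|_\square\le\frac4m\Big(\mathbb E\Big\|\sum_j\sigma_j\mu'_{g_j}\Big\|_1+\mathbb E\Big\|\sum_j\sigma_j\nu'_{g_j}\Big\|_1\Big).$$

Each truncated density has squared $L^2$ norm at most $M$. Bounding $L^1$ norms by $L^2$ norms and using the orthogonality of the signs, each expectation on the right is at most $\sqrt{mM}$. Hence $\mathbb E\|B-Q\|_\square\le2\eta+8\sqrt{M/m}$, and (8) completes the proof. $\square$

### A.3 Proof of Lemma 2

Discard points of zero marginal probability.

**Step 1: the coupling.** A strictly positive matrix can be scaled by positive diagonal matrices to have any prescribed positive row and column sums with equal totals [Sinkhorn, 1967]. Hence there are functions $f_1,f_2$ such that

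$$Q(\theta,y)=\pi(\theta)p(y)e^{w(\theta,y)},\qquad w=f_1(\theta)+f_2(y)+t\langle a(\theta),b(y)\rangle,$$

has marginals $\pi$ and $p$. Since $P$ has the same marginals,

$$t\,(P-Q)[\langle a,b\rangle]=(P-Q)[w]=I_1(P)-\mathrm{KL}(P\|Q)-\mathrm{KL}(Q\|\pi\otimes p)\le I_1(P).$$

**Step 2: the latent variable.** Draw $(\theta,y)\sim Q$ and an independent $Z\sim\mathcal N(0,\mathrm{Id})$, and put

$$G=\sqrt t\,(a+b)+Z.$$

We also write $Q$ for the law of $(\theta,y,G)$. Its density is proportional to

$$\pi(\theta)p(y)\exp\big(w-\tfrac12|G-\sqrt t(a+b)|^2\big).$$

The terms in $\langle a,b\rangle$ cancel, so $\theta$ and $y$ are independent given $G$. This is a representation (5) with $\alpha_G(\theta)=Q(\theta\mid G)/\pi(\theta)$.

**Step 3: centering on the bad event.** Let $A=\{\log\alpha_G(\theta)>R\}$, and suppose for contradiction that $Q(A)>e^{-u}$. Write $\mathbb E_A$ for expectation under $Q$ given $A$, and set

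$$\bar a=\mathbb E_Aa,\qquad\bar b=\mathbb E_Ab,\qquad a'=a-\bar a,\qquad b'=b-\bar b,\qquad\Delta=a'-b'.$$

The marginals $\pi_A$ and $p_A$ given $A$ are at most $e^u\pi$ and $e^up$. Since $(\pi\otimes p)[e^w]=1$, Jensen's inequality gives $(\pi_A\otimes p_A)[w]\le2u$. The terms $f_1$ and $f_2$ have the same means under $Q(\cdot\mid A)$ and under $\pi_A\otimes p_A$. Therefore

$$\mathbb E_Aw\le2u+t\,\mathbb E_A\langle a',b'\rangle. \tag{9}$$

**Step 4: a reference law.** Let $S$ be the law under which $(\theta,y)\sim\pi\otimes p$ and

$$G\mid\theta,y\ \sim\ \mathcal N\big(\sqrt t\,(2b(y)+\bar a-\bar b),\ \mathrm{Id}\big).$$

Since $G-\sqrt t(2b+\bar a-\bar b)=Z+\sqrt t\Delta$,

$$\ell:=\log\frac{dQ}{dS}=w+\frac t2|\Delta|^2+\sqrt t\,\langle Z,\Delta\rangle.$$

Under $S$, the variable $\theta$ has law $\pi$ and is independent of $G$. Thus $\mathbb E_Q[\alpha_G(\theta)e^{-\ell}]=\mathbb E_S\,\alpha_G(\theta)=1$, and (7) gives

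$$\mathbb E_A\log\alpha_G(\theta)\le u+\mathbb E_A\ell. \tag{10}$$

Under $Q$, the vector $Z$ is independent of $\Delta$, and $|\Delta|\le4$. Hence $\mathbb E_Q\exp(s\langle Z,\Delta\rangle-8s^2)\le1$ for all $s$. Applying (7) with $s=\sqrt{u/8}$ gives

$$\mathbb E_A\langle Z,\Delta\rangle\le4\sqrt{2u}. \tag{11}$$

**Step 5: cancellation.** We have $\langle a',b'\rangle+\frac12|\Delta|^2=\frac12(|a'|^2+|b'|^2)$. Also $\mathbb E_A|a'|^2\le\mathbb E_A|a|^2\le1$, and likewise for $b'$. Combining (9), (10) and (11),

$$\mathbb E_A\log\alpha_G(\theta)\le3u+4\sqrt{2tu}+t=R.$$

This contradicts the definition of $A$. So $Q(\alpha_G(\theta)>e^R)\le e^{-u}$. The construction is symmetric in $\theta$ and $y$, so the same bound holds for $\beta_G(y)$. $\square$

### A.4 The Correlation of a Finite Mixture

Call a random vector $X$ *sub-Gaussian* if $\mathbb Ee^{\langle s,X\rangle}\le e^{|s|^2/2}$ for all $s$. Let $J$ be a label taking at most $m$ values, with positive probabilities $w_j$. Apply (7) to $\langle s,X\rangle-|s|^2/2$ with $s=\mathbb E[X\mid J=j]$. This gives

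$$|\mathbb E[X\mid J=j]|^2\le2\log(1/w_j),\qquad\text{and hence}\qquad\mathbb E\big|\mathbb E[X\mid J]\big|^2\le2\log m. \tag{12}$$

This is the standard estimate behind Chang's lemma; see Lee [2017]. The next lemma applies it when the first marginal is only approximately correct.

**Lemma 3.** Let $x(\theta),z(y)\in\mathbb R^n$ be sub-Gaussian under $\pi$ and $p$, with $|x|\le\sqrt n$ everywhere. If $q\in\mathcal M_m$ and $\|P-Q_q\|_\square\le2\tau$, where $0<\tau\le1$, then

$$Q_q[\langle x,z\rangle]\le2\log m+2\tau\sqrt{2n\log(m/\tau)}.$$

*Proof.* Draw $y\sim p$, then $J$ from the gates, and then $\theta\sim\mu_J$. Put $\bar z=\mathbb E[z\mid J]$.

Taking $v\equiv1$ shows that the law of $\theta$ is within total variation distance $\tau$ of $\pi$. On an enlarged probability space there are therefore a variable $\theta'\sim\pi$ and an event $A$ of probability exactly $\tau$ outside which $\theta'=\theta$. By conditional independence,

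$$Q_q[\langle x,z\rangle]=\mathbb E\langle x(\theta'),\bar z\rangle+\mathbb E\langle x(\theta)-x(\theta'),\bar z\rangle.$$

The first term equals $\mathbb E\langle\mathbb E[x(\theta')\mid J],\bar z\rangle$. It is at most $2\log m$ by (12) and Cauchy–Schwarz.

By (12), the second term is at most $2\sqrt n\,\tau\,\mathbb E[\sqrt{2\log(1/w_J)}\mid A]$. Since $\mathbb E[1/(mw_J)]\le1$, inequality (7) gives $\mathbb E[\log(1/w_J)\mid A]\le\log(m/\tau)$. Jensen's inequality finishes the proof. $\square$

## B Proof of Theorem 1

### B.1 Upper Bound on Finite Spaces

Let $\mathcal C$ be the set of laws with second marginal $p$ that have an $(\varepsilon^2m,7\varepsilon)$-flat representation. This set is convex, because the choice between two representations can be included in the latent variable. For $Q\in\mathcal C$, write $L(Q)$ for the loss of its conditional kernel.

We first bound the loss. Since $L(\pi)\le1$, we may assume that $I_2\le t$.

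**Step 1: minimax.** The payoff in (3) is affine in $Q$. Its coefficient vectors, indexed by $(h,v)$, form a compact subset of a finite-dimensional space. Their convex hull is compact and consists of finite convex combinations. The minimax theorem, applied to this hull and the closure of $\mathcal C$, gives

$$\inf_{Q\in\mathcal C}L(Q)=\sup\ \inf_{Q\in\mathcal C}\Big\{(P-Q)[\langle a,b\rangle]-\tfrac14\mathbb E|b|^2\Big\}. \tag{13}$$

The supremum is over finite families $(h_i,v_i)$ with probabilities $\lambda_i$, where

$$a=(\sqrt{\lambda_i}\,h_i)_i,\qquad b=(\sqrt{\lambda_i}\,v_i)_i.$$

In particular, $|a|\le1$ and $|b|\le4$. Fix one such pair.

**Step 2: a response.** Partition the observations into the at most $5/\varepsilon$ cells

$$Y_c=\{y:(c-1)\varepsilon\le|b(y)|<c\varepsilon\},\qquad c=1,\dots,\lfloor4/\varepsilon\rfloor+1.$$

For each cell of positive mass, let $P_c$ be $P$ conditioned on $y\in Y_c$. Apply Lemma 2 to $P_c$ with the vectors $a$ and $b/(c\varepsilon)$, and call the result $Q_c$. Put $Q=\sum_cp(Y_c)Q_c$, with latent variable $(c,G)$. Its second marginal is $p$.

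Our choice of $t$ gives $R\le\log m-4u$, that is, $e^R\le\varepsilon^4m$. The cells of mass below $\varepsilon^2$ have total mass at most $5\varepsilon$. For each other cell, the marginals of $P_c$ are at most $\varepsilon^{-2}\pi$ and $\varepsilon^{-2}p$. In such a cell, both component densities relative to $\pi$ and $p$ are at most $\varepsilon^2m$, except with conditional probability at most $2\varepsilon$. Hence $Q\in\mathcal C$.

**Step 3: its payoff.** If $\pi_c$ is the first marginal of $P_c$, then

$$I_1(P_c)=\mathbb E[K\mid Y_c]-\mathrm{KL}(\pi_c\|\pi)\le\mathbb E[K\mid Y_c].$$

Since $c\varepsilon\le|b|+\varepsilon$ on $Y_c$, Lemma 2 gives $(P-Q)[\langle a,b\rangle]\le\mathbb E[(|b|+\varepsilon)K]/t$. The payoff in (13) is therefore at most

$$\mathbb E\Big[\frac{|b|K}t-\frac{|b|^2}4\Big]+\frac{\varepsilon I_1}t\le\frac{I_2^2}{t^2}+\varepsilon.$$

**Step 4: sampling.** By Lemma 1, every $Q\in\mathcal C$ is within $28\varepsilon+16\varepsilon=44\varepsilon$ in cut norm of some $Q_q$ with $q\in\mathcal M_m$. By (4), this adds at most $176\varepsilon$ to the loss. This proves the first bound in (6).

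For the second bound, apply the same minimax argument to the payoff $(P-Q)[hv]$ with $|h|,|v|\le1$. Now $|b|\le1$, so Lemma 2 applies directly to $P$. It gives a member of $\mathcal C$ with payoff at most $I_1/t$. Sampling adds at most $44\varepsilon$.

### B.2 Upper Bound on General Spaces

We may assume that $I_1<\infty$, so that $W=dP/d(\pi\otimes p)$ exists. Take increasing finite partitions of each space that generate its $\sigma$-field. Let $W_n$ be the average of $W$ over product cells, and let $P_n=W_n\cdot(\pi\otimes p)$. Then $P_n$ has marginals $\pi$ and $p$, and $\|P_n-P\|_1\to0$ by martingale convergence.

By Jensen's inequality for $s\log s$, the information gain of $P_n$ at $y$ is at most the average of $K$ over the cell of $y$. Thus $I_r(P_n)\le I_r(P)$ for $r=1,2$.

Apply Section B.1 to the finite simulator on the cells. Lift the resulting mixture by making each component proportional to $\pi$ within cells and each gate constant on cells. Its loss and cut error relative to $P_n$ are unchanged, since tests can be replaced by their cell averages.

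Replacing $P_n$ by $P$ changes the cut error by at most $\|P_n-P\|_1$. By (3), it changes the loss by at most four times this amount. Letting $n\to\infty$ proves (a).

### B.3 Lower Bound and Asymptotics

Let $m\ge3$, $n=m\lceil\log m\rceil$ and $s=\min\{1,I/\log n\}$. Draw $\theta$ uniformly from $\{1,\dots,n\}$. With probability $s$ set $y=\theta$, and otherwise draw $y$ uniformly and independently. Convexity of KL gives $K(y)\le s\log n\le I$.

The posterior matrix is $T=s\,\mathrm{Id}+(1-s)\mathbf 1\mathbf 1^\top/n$, and all its singular values are at least $s$. Any $q\in\mathcal R_m$ is a matrix with a null space of dimension at least $n-m$. Averaging over uniform $h\in\{-1,1\}^n$ gives

$$L(q)\ge\frac1n\mathbb E_h|(T-q)h|^2=\frac1n\|T-q\|_F^2\ge s^2\,\frac{n-m}n\ge s^2\Big(1-\frac1{\log m}\Big).$$

Since $\log n=\log m+O(\log\log m)$, this is the lower bound in (b) for both classes.

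For the upper bound, take $\varepsilon=(\log m)^{-3}$ in (a), so that $t=\log m-O(\sqrt{\log m\log\log m})$. Combine (6) with $L(\pi)\le1$ and $\mathcal M_m\subset\mathcal R_m$. $\square$

## C Proof of Theorem 2

### C.1 Lower Bound for All Mixtures

We may assume that $c<1/2$. Let $q\in\mathcal M_m$. Since $\gamma<1$, we may also assume that $L(q)\le\rho^2$, so that $\|P-Q_q\|_\square\le\rho$.

Put $x(\theta)=\sqrt d\,\theta/|\theta|$, with $x(0)=0$. Under $\pi$, the variables $x$ and $|\theta|$ are independent, and $\mathbb E|\theta|^{2k}\ge d^k$. So the even moments of $\langle s,x\rangle$ are at most those of $\langle s,\theta\rangle$, and its odd moments vanish. Hence $x$ is sub-Gaussian.

Our assumptions imply that $\log(m/\rho)=o(d)$. Lemma 3 with $z=y$ and $\tau=\rho$ gives, uniformly in $q$,

$$Q_q[\langle x,y\rangle]\le(2c+o(1))\rho d.$$

On the other hand,

$$P[\langle x,y\rangle]=\rho\sqrt d\,\mathbb E|\theta|=(1-o(1))\rho d.$$

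For a unit vector $\omega$, we have $\mathbb E\langle\omega,y\rangle^2=1$. Cauchy–Schwarz therefore gives

$$\sqrt{L(q)}\ge(P-Q_q)\big[\operatorname{sign}\langle\omega,\theta\rangle\,\langle\omega,y\rangle\big],$$

where $\operatorname{sign}0=0$. Average this over uniform $\omega$. By rotation invariance,

$$\mathbb E_\omega[\omega\operatorname{sign}\langle\omega,\theta\rangle]=\mathbb E|\omega_1|\;x(\theta)/\sqrt d.$$

Also $\mathbb E|\omega_1|=\gamma/\mathbb E|\xi|\ge\gamma/\sqrt d$. It follows that

$$\sqrt{L(q)}\ge(1-2c-o(1))\,\gamma\rho. \tag{14}$$

### C.2 Upper Bound for Gaussian Mixtures

For $0\le s\le\rho$, let $q_s(\cdot\mid y)=\mathcal N(sy,(1-s^2)\mathrm{Id})$. Expand a test function as $h=\sum_kh_k$ in orthogonal Hermite components. Its expectation under $q_s(\cdot\mid y)$ is $\sum_ks^kh_k(y)$, and the true posterior is $q_\rho$. We have $\sum_k\|h_k\|_2^2\le1$ and $\|h_1\|_2=|\mathbb E[h(\theta)\theta]|\le\gamma$. Hence

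$$L(q_s)\le\gamma^2(\rho-s)^2+\rho^4. \tag{15}$$

Taking $s=0$, and using (14) with $m=1$, gives $L(\pi)\sim\gamma^2\rho^2$. The prior belongs to $\mathcal G_m$, so this also settles the case $c=0$.

Now let $c>0$. Fix $0<r<\min\{1,2c\}$, and fix $\kappa>0$ with $r(1/2+\kappa)<c$. Put $s=r\rho$. The law $Q_{q_s}$ has the representation (5) with

$$\lambda=\mathcal N(0,\mathrm{Id}),\qquad\mu_g=\nu_g=\mathcal N(\sqrt s\,g,(1-s)\mathrm{Id}).$$

Writing $\theta=\sqrt s\,G+\sqrt{1-s}\,Z$, we get

$$\log\alpha_G(\theta)=-\tfrac d2\log(1-s)+\tfrac12(|\theta|^2-|Z|^2).$$

The Gaussians $\theta_i+Z_i$ and $\theta_i-Z_i$ are independent, and the product of their variances is $4s$. So the last term has the law of $X=\sqrt s\sum_{i\le d}U_iV_i$, with independent standard Gaussians $U_i,V_i$. By Markov's inequality,

$$\Pr(X>\kappa sd)\le e^{-\kappa^2sd}\,\mathbb Ee^{\kappa X}=e^{-\kappa^2sd}(1-\kappa^2s)^{-d/2}=e^{-\Omega(\rho d)}.$$

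The same computation applies to $\beta_G(y)$. The representation is therefore $(M,\eta)$-flat, with

$$\log M=\big(r(\tfrac12+\kappa)+o(1)\big)\rho d,\qquad\eta=e^{-\Omega(\rho d)}.$$

Lemma 1 yields a mixture $q$ with $\|Q_q-Q_{q_s}\|_\square\le e^{-\Omega(\rho d)}$. This is $o(\rho^2)$, because $\rho d/\log d\to\infty$ and eventually $\rho\ge1/d$.

The components of $q$ share the covariance $(1-s)\mathrm{Id}$. Its gates are the softmax of the affine functions

$$y\mapsto\frac{\sqrt s\,\langle g_j,y\rangle-s|g_j|^2/2}{1-s}.$$

Thus $q\in\mathcal G_m$. By (4) and (15), $L(q)\le(\gamma^2(1-r)^2+o(1))\rho^2$. Letting $r\uparrow\min\{1,2c\}$ completes the proof. $\square$

## D Proofs of Theorem 3 and Corollary 1

**Signed representations.** Let $P\in\mathcal B$ have density $W$ relative to $\pi\otimes p$. The operator $h\mapsto\mathbb E[h\mid y]$ from $L^2(\pi)$ to $L^2(p)$ has squared Hilbert–Schmidt norm $(\pi\otimes p)[W^2]\le2$. Keeping its first $m$ singular terms gives a member of $\mathcal R_m$. Its loss is at most the square of the next singular value, which is at most $2/(m+1)$.

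**The majority simulator.** Both marginals are uniform on the cube, hence sub-Gaussian, and $W=1+\operatorname{sign}\langle\theta,y\rangle$. Let $S_n$ be a sum of $n$ independent uniform signs. Hölder's inequality gives

$$\mathbb E|S_n|\ge(\mathbb ES_n^2)^{3/2}/(\mathbb ES_n^4)^{1/2}\ge\sqrt{n/3}\ge\sqrt n/2.$$

By symmetry,

$$\mathbb E[\theta_i\mid y]=ry_i,\qquad r=\frac{\mathbb E|S_n|}n\ge\frac1{2\sqrt n}. \tag{16}$$

**Mixtures.** Let $n$ be the least odd integer that is at least $64\log^2m$. Then $31\le n\le81\log^2m$. Suppose that some $q\in\mathcal M_m$ has $\|P-Q_q\|_\square\le1/(8\sqrt n)$. Lemma 3 with $x=\theta$, $z=y$ and $\tau=1/(16\sqrt n)$ gives

$$Q_q[\langle\theta,y\rangle]\le2\log m+\tfrac18\sqrt{2\log(16m\sqrt n)}<\frac{\sqrt n}4+\frac{\sqrt n}8.$$

The last step uses $\log m\le\sqrt n/8$, together with $\log16+\sqrt n/8+\frac12\log n<n/2$ for $n\ge31$.

By (16), it follows that $(P-Q_q)[\langle\theta,y\rangle]>\sqrt n/8$. But this quantity is a sum of $n$ product tests, so it is at most $n\|P-Q_q\|_\square\le\sqrt n/8$. This contradiction shows that

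$$\|P-Q_q\|_\square>\frac1{8\sqrt n}\ge\frac1{72\log m}.$$

The bound on $L$ follows from (4).

**Hard gates.** Let $n$ be the least odd integer that is at least $4\log m$, so that $n\le7\log m$. For $q\in\mathcal S_m$, the estimate of $\mathbb E[\theta_i\mid y]$ is a function of a label $J(y)$ with at most $m$ values. Average (2) over the tests $h=\theta_i$. By (12) and (16),

$$L(q)\ge\frac{r^2}n\,\mathbb E\big|y-\mathbb E[y\mid J]\big|^2\ge r^2\Big(1-\frac{2\log m}n\Big)\ge\frac1{8n}\ge\frac1{56\log m}.$$

This proves Theorem 3. $\square$

**Proof of Corollary 1.** For the upper bound, we may assume that $A$ has mean entry $\alpha>0$. Put $P=A/(\alpha kl)$. Its mutual information is at most its KL divergence from the uniform law, which is at most $\log(1/\alpha)$.

Apply the second bound in (6) with $\varepsilon=(\log m)^{-3}$, and set $B=\alpha kl\,Q_q$. Since $\alpha\log(1/\alpha)\le1/e$, the error on every rectangle, divided by $kl$, is at most

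$$\frac{\alpha\log(1/\alpha)}t+45\varepsilon\le\frac{1+o(1)}{e\log m},$$

uniformly in $A$. This gives the upper bound.

For the lower bound, let $m=\max\{2,m(\delta)\}$, and take the majority simulator used above for $\mathcal M_m$. Let $A$ be the indicator matrix of $\langle\theta,y\rangle>0$, so that $P=2A/4^n$. Let $B$ approximate $A$ as in the definition of $m(\delta)$.

The cut norm is attained at sign vectors, and a product of sign vectors splits into four rectangles. Hence $\|P-2B/4^n\|_\square\le8\delta$. By (8), some $q\in\mathcal M_m$ has $\|P-Q_q\|_\square\le16\delta$. Theorem 3 then gives $\log m\ge1/(1152\,\delta)$. For small $\delta$ this forces $m>2$, so $m=m(\delta)$. $\square$
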